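# A Square-Root Transition in Minimax Testing of the Bradley-Terry-Luce Model on Bounded-Degree Expanders

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Makur and Singh showed that the Bradley-Terry-Luce (BTL) model for $n$ agents can be tested at squared separation $O(1/(nk))$ from $k$ comparisons per observed pair, and that this rate is optimal on the complete graph. On graphs of bounded degree, counting degrees of freedom suggests the much smaller rate $n^{-3/2}/k$, and existing lower bounds go no higher. We prove that this prediction fails, even on Ramanujan graphs and even when the principal ratio and the dynamic range are bounded by a constant $h$. Fix $k$ and $h$, and consider any bounded-degree regular bipartite expander of logarithmic girth. If $k\le c\sqrt h$, then the squared critical threshold is at least of order $1/(n\log^{10}n)$, so the rate of Makur and Singh is optimal up to logarithms. If $k\ge C\sqrt h$, then a test based on non-backtracking walks improves that rate by a power of $n$. The lower bound holds even when the departure from the BTL model is known to the tester. It loses no logarithm when the null hypothesis contains all BTL models.

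***Index Terms*—**Bradley-Terry-Luce model, hypothesis testing, minimax lower bound, principal ratio, moment matching, cluster expansion.

## I. Introduction

Rankings of players, products, and language models are often computed from pairwise comparisons in which each agent meets only a few others. The standard tool is the *Bradley-Terry-Luce* (BTL) model [1], [2], which gives agent $i$ a skill score $\alpha_i>0$ and sets
$$\mathbb P(i\text{ beats }j)=\frac{\alpha_i}{\alpha_i+\alpha_j}.$$
Before trusting such a ranking, one would like to know whether a violation of the model would have been noticed.

Makur and Singh [3] posed this question in minimax form. They bounded the *critical threshold* $\varepsilon_{\mathsf c}$, the smallest detectable separation from the BTL class, by
$$\varepsilon_{\mathsf c}^2=O\Big(\frac{h^3}{\xi^4}\cdot\frac1{nk}\Big).$$
Here $h$ bounds the principal ratio, and $\xi$ the edge expansion, of a Markov chain attached to the model. Their theorem needs a polylogarithmic maximum degree and a sample size condition. Their later work [4] obtains the rate $1/(nk)$, in Frobenius distance and under a bounded dynamic range, on every graph.

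The matching lower bound in [3] is for the complete graph. There, $1/(nk)$ has the order of $\sqrt{|E|}/(n^2k)$, the usual rate of a $\chi^2$-test with one degree of freedom per edge. One therefore expects an improvement by a factor of $\sqrt n$ on graphs with $O(n)$ edges.

We show that on bipartite expanders of logarithmic girth, no power of $n$ can be gained when $k$ is below a constant multiple of $\sqrt h$. We also show that $\sqrt h$ is the correct boundary. Thus the principal ratio affects the exponent of $n$ in the minimax rate.

### A. Related Literature

The closest lower bounds are those of Seshadri and Ugander [5] and of [4, Theorem 3.4]. They fix one null model and perturb it with random signs along edge-disjoint cycles. On bounded-degree graphs, this method yields at most order $n^{-3/2}/k$ for $\varepsilon_{\mathsf c}^2$. The bounds tabulated in [4] are $n^{-2}/k$ for regular graphs and $n^{-7/4}/k$ for the toroidal grid. Two-sample testing is studied in [6], and lack-of-fit testing for cardinal comparisons in [7].

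Our obstruction comes instead from the unknown skill scores, and is an incidental parameter problem in the sense of Neyman and Scott [8]. Exact moment restrictions that eliminate such parameters from network logit models are studied in [9].

Several of our tools are borrowed. Moment-matching priors obtained by duality go back to [10]. The use of Chebyshev polynomials and moment matching to compare a small positive value with zero follows the work of Wu and Yang on support size [11]. Regrouping a signed sum by connected clusters is standard in statistical mechanics [12, Ch. 5]. Our test draws on path averaging [13], the mixing of non-backtracking walks [14], and the entropy production identity [15]. The main new ingredient is a prior on clusters of agents under which the regrouped signed sum becomes a positive mixture of BTL models with bounded scores.

### B. Main Contributions

1. For $k\ge C\sqrt h$, we give a test that beats the rate $1/(nk)$ by a power of $n$ with a constant number of comparisons per pair (Theorem 1).
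2. For fixed $k\le c\sqrt h$, we raise the lower bound on $\varepsilon_{\mathsf c}^2$ from at most $n^{-3/2}$ to $1/(n\log^{10}n)$ (Theorem 2). All models in the construction satisfy the three regularity assumptions of [3] with constants independent of $n$.
3. We prove that *every* perturbation of the log-odds below an inverse polylogarithmic size is undetectable in that regime (Proposition 1).
4. When the null hypothesis contains all BTL models, we show that a constant error on a constant fraction of the edges can be undetectable (Theorem 3).

### C. Outline

Section II defines the problem, and Section III states the results. Sections IV and V prove the upper and lower bounds. Section VI lists open questions, and the Appendix bounds the principal ratio of our alternatives.

### D. Notational Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\sigma(x)=1/(1+e^{-x})$. For a signed measure or density $\mu$ on a Euclidean space, let $\hat\mu(D)=\int e^{\langle y,D\rangle}\,d\mu(y)$. Positive constants $c,C,c_1,\dots$ and $n_0$ depend only on the graph parameters $(d,\lambda,\kappa)$ of Assumption 1 below. Unnumbered constants may change between occurrences.

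## II. Formal Setup and Goal

Let $\mathcal G=([n],E)$ be the observation graph, and let $\mathcal E$ be its set of ordered adjacent pairs. We make the following assumption throughout.

**Assumption 1 (Expander of Logarithmic Girth).** *The graph $\mathcal G$ is $d$-regular and bipartite with sides $A$ and $B$, where $d\ge3$. The second singular value of its biadjacency matrix is at most $\lambda d$, where $\lambda<1$. Its girth is at least $\kappa\log n$, where $\kappa>0$.*

The bipartite Ramanujan graphs of [16] form infinite families with fixed $(d,\lambda,\kappa)$, for example with $d=6$.

**Definition 1 (Pairwise Comparison and BTL Models [3]).** *A pairwise comparison model is an array $P=(p_{ij})_{(i,j)\in\mathcal E}$, where $p_{ij}\in(0,1)$ is the probability that $j$ wins an "$i$ vs. $j$" comparison. It is a BTL model if $p_{ij}=\alpha_j/(\alpha_i+\alpha_j)$ on $\mathcal E$ for some $\alpha\in(0,\infty)^n$.*

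We observe $k$ comparisons for each pair in $\mathcal E$, all independent. The *canonical Markov matrix* $S$ has off-diagonal entries $S_{ij}=p_{ij}/(2(d+1))$ on $\mathcal E$ and zero elsewhere. Let $\pi$ be its stationary distribution. The *principal ratio* is $\max_i\pi_i/\min_i\pi_i$. For a BTL model, $S$ is reversible and $\pi\propto\alpha$.

**Definition 2 (Separation [3]).** *The separation of $P$, and its normalized Frobenius distance from the BTL class, are given by*
$$\mathsf{sep}(P)^2=\frac{\sum_{\mathcal E}\big((\pi_i+\pi_j)p_{ij}-\pi_j\big)^2}{n^2\|\pi\|_\infty^2},\qquad \mathsf{dist}(P)^2=\inf_{P'\text{ BTL}}\frac{\sum_{\mathcal E}(p_{ij}-p'_{ij})^2}{n^2}.$$

Since $|\mathcal E|=nd$, every model satisfies
$$\mathsf{sep}(P)^2\le d/n,\qquad\mathsf{dist}(P)^2\le d/n.\tag{1}$$

### A. Expansion and Principal Ratio

For $h\ge2$, let $\mathcal P_h$ be the class of models with principal ratio at most $h$ and with all $p_{ij}\in[\frac1{1+h},\frac h{1+h}]$. These are Assumptions 2 and 3 of [3] with $\delta=1/h$. A BTL model lies in $\mathcal P_h$ exactly when $\max_i\alpha_i\le h\min_i\alpha_i$.

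The graph has edge expansion at least $d(1-\lambda)/2$. Hence, by the comparison in [3, Sec. II-B], every model in $\mathcal P_h$ also satisfies Assumption 1 of [3] with $\xi=(1-\lambda)/(12h^2)$.

### B. Main Goal

We test
$$H_0:\ P\in\mathcal P_h\text{ is BTL}\qquad\text{against}\qquad H_1:\ P\in\mathcal P_h,\ \ \mathsf{sep}(P)\ge\epsilon.$$
The *minimax risk* is the infimum, over tests, of the sum of the worst-case type I and type II error probabilities. The *critical threshold* $\varepsilon_{\mathsf c}$ is the infimum of those $\epsilon$ for which this risk is at most $\frac12$. Our goal is to determine for which fixed $(k,h)$ the rate $\varepsilon_{\mathsf c}^2=O(1/n)$ can be improved by a power of $n$.

## III. Main Results and Discussion

### A. Upper Bound on Critical Threshold

**Theorem 1 (Upper Bound on $\varepsilon_{\mathsf c}$).** *If $k\ge c_1\sqrt h$, then*
$$\varepsilon_{\mathsf c}^2\le c_2\,h^3\,n^{-1-c_3/\sqrt h}.$$

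Section IV contains the proof. The test checks whether products of odds along walks are consistent with a single vector of scores. The odds have no unbiased estimator. However, $O(\sqrt h)$ comparisons suffice to estimate them without bias after multiplication by a weight close to one, and expansion lets us cancel the weights.

### B. Lower Bound on Critical Threshold

**Theorem 2 (Lower Bound on $\varepsilon_{\mathsf c}$).** *If $n\ge n_0$ and $1\le k\le\min\{c_4\sqrt h,\,n\}$, then*
$$\varepsilon_{\mathsf c}^2\ge\frac{c_5}{n\,k^8(\log n)^{10}}.$$
*When $\epsilon^2$ equals the right-hand side, the minimax risk is at least $1-2/n$. The same holds with $\mathsf{dist}$ in place of $\mathsf{sep}$.*

Enlarging the hypotheses cannot decrease the risk. So Theorem 2 also applies to the exact formulation of [3], which imposes only its Assumptions 1 and 2. Combining both theorems with (1) locates the transition.

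**Corollary 1 (Square-Root Transition).** *Fix $k$ and $h$, and let $n\to\infty$ under Assumption 1. Then*
$$\lim\frac{\log(1/\varepsilon_{\mathsf c}^2)}{\log n}=1\ \text{ if }k\le c_4\sqrt h,\qquad\liminf\frac{\log(1/\varepsilon_{\mathsf c}^2)}{\log n}>1\ \text{ if }k\ge c_1\sqrt h.$$

Theorem 2 follows from a stronger statement. For $y\in\mathbb R^n$ and $\omega\in\mathbb R^E$, let $P^{y,\omega}$ be the model with
$$p_{uv}=1-p_{vu}=\sigma(y_u+y_v+\omega_{uv}),\qquad uv\in E,\ u\in A,\ v\in B.$$
The models $P^{y,0}$ are exactly the BTL models, with $\alpha_u=e^{-y_u}$ and $\alpha_v=e^{y_v}$. Set
$$K=2kd,\qquad\tau=\frac{\rho}{160K^2},\qquad\mathcal Y=[-1,1]^A\times[\log\tau-1,\,1]^B,$$
where $\rho=\rho(d,\kappa)\in(0,1)$ is a small constant fixed in Section V.

**Proposition 1 (Undetectable Perturbations).** *Let $n\ge n_0$, $k\ge1$, and $\|\omega\|_\infty\le c_6/(k\log^5n)$. There are priors $\mathsf Q_0,\mathsf Q_1$ on $\mathcal Y$ such that the data law of $P^{y,0}$ with $y\sim\mathsf Q_0$ and the data law of $P^{y,\omega}$ with $y\sim\mathsf Q_1$ are within total variation distance $2/n$.*

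The perturbation $\omega$ is deterministic and may be revealed to the tester. For instance, if $\omega$ is a multiple of a known bounded edge covariate, then for fixed $k$ that multiple cannot be estimated at any polynomial rate uniformly over $\mathcal Y$.

The idea is as follows. An agent of skill zero loses every comparison, whatever $\omega$ is. If most agents in $B$ had skill zero, the remaining edges would form a forest, on which $\omega$ can be absorbed into the scores. Each agent takes part in only $K$ comparisons, and moment matching trades skill $\tau\asymp K^{-2}$ for skill zero. The difficulty is to return to positive skills afterwards, since the reverse trade produces a signed measure.

### C. Lower Bound for Unrestricted Skill Scores

If the null hypothesis places no bound on the scores, the reverse trade is unnecessary.

**Theorem 3 (Lower Bound without Logarithms).** *Let $n\ge n_0$ and $k\ge1$. Consider testing the class of all BTL models against the models that satisfy $p_{ij}\in[c_7k^{-2},1-c_7k^{-2}]$ on $\mathcal E$ and*
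$$\mathsf{dist}(P)^2\ge\frac{c_8}{nk^4}.$$
*The minimax risk is at least $1-1/n$.*

For fixed $k$, this distance is within a constant factor of the largest possible value in (1).

## IV. Proof of Upper Bound

### A. Preliminaries

**Lemma 1 (Separation and Log-Odds).** *For any model $P$ and any $\theta\in\mathbb R^n$, let $\delta_{ij}=\log\frac{p_{ij}}{1-p_{ij}}-(\theta_j-\theta_i)$. Then $n^2\,\mathsf{sep}(P)^2\le8\sum_{\mathcal E}|\delta_{ij}|$.*

*Proof.* Rescale $\pi$ so that $\|\pi\|_\infty=1$, and put $J_{ij}=\pi_ip_{ij}-\pi_jp_{ji}\in[-1,1]$. The array $J$ is antisymmetric, and its row sums vanish by stationarity. So $\sum_{\mathcal E}J_{ij}(f_j-f_i)=0$ for every $f$.

Since $\sigma$ and $\log\sigma$ are 1-Lipschitz, both $|p_{ij}+p_{ji}-1|$ and $|\log(p_{ij}/p_{ji})-\theta_j+\theta_i|$ are at most $|\delta_{ij}|+|\delta_{ji}|$. Using $(a-b)^2\le(a-b)\log(a/b)$ for $a,b\in(0,1]$, we obtain
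$$\sum_{\mathcal E}J_{ij}^2\le\sum_{\mathcal E}J_{ij}\log\frac{\pi_ip_{ij}}{\pi_jp_{ji}}=\sum_{\mathcal E}J_{ij}\Big(\log\frac{p_{ij}}{p_{ji}}-\theta_j+\theta_i\Big)\le2\sum_{\mathcal E}|\delta_{ij}|.$$
The lemma follows from $(\pi_i+\pi_j)p_{ij}-\pi_j=J_{ij}+\pi_j(p_{ij}+p_{ji}-1)$ and $|p_{ij}+p_{ji}-1|\le1$. ∎

Let $\gamma=(1-\lambda)/4$, $\vartheta=\gamma/100$, and $\ell=2\lceil\frac14\sqrt h\log(2/\vartheta)\rceil\le C\sqrt h$. With the Chebyshev polynomial $\mathsf T_\ell$ and $a=\frac{h+1}{h-1}\le3$, define
$$w(p)=1-\frac{\mathsf T_\ell(a(2p-1))}{\mathsf T_\ell(a)}.$$
Since $\ell$ is even, $w(p)=w(1-p)$ and $w(0)=w(1)=0$. Moreover, $\mathsf T_\ell(a)\ge\frac12\big(\frac{\sqrt h+1}{\sqrt h-1}\big)^\ell\ge1/\vartheta$, so $|w-1|\le\vartheta$ on $[\frac1{1+h},\frac h{1+h}]$. The three functions
$$w^0=w,\qquad w^+(p)=\frac{p}{1-p}\,w(p),\qquad w^-(p)=\frac{1-p}{p}\,w(p)$$
are polynomials of degree at most $\ell$, whose coefficients have absolute sum at most $C^\ell$.

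Fix an integer $t\ge1$. Consider the non-backtracking walks from $i$ of length $2t+1$ if $i\in A$, and of length $2t+2$ if $i\in B$. All of them end in $B$. For $*\in\{+,0,-\}$, let $U_i^*$ be the average over these walks of the product of $w^*(p_{jl})$ over the steps $j\to l$. For $P\in\mathcal P_h$,
$$\tfrac12e^{-4\vartheta t}\le U_i^0\le2e^{2\vartheta t},\qquad U_i^+U_i^-\ge(U_i^0)^2,\tag{2}$$
where the last inequality is Cauchy-Schwarz. Define
$$R_{ij}=(1-p_{ij})U_i^+U_j^0-p_{ij}U_j^+U_i^0,$$
$$\Psi_1=\sum_{\mathcal E}R_{ij}^2,\qquad\Psi_2=\sum_i(U_i^-)^2,\qquad\Psi=e^{\gamma t}\Psi_1+e^{-\gamma t}\Psi_2.$$

**Lemma 2 (Bounds on $\Psi$).** *Let $P\in\mathcal P_h$.*

1. *If $P$ is BTL, then $\Psi\le C_1h^2ne^{-3\gamma t/4}$.*
2. *In general, $n^2\,\mathsf{sep}(P)^2\le Che^{\gamma t/4}\,\Psi$.*

### B. Proof of Theorem 1

Assume $k\ge6\ell$, and form six disjoint batches of $\ell$ outcomes for each ordered pair. Within a batch, replace each monomial $p_{ij}^m$ by the product of the first $m$ outcomes. This gives unbiased estimators of $w^*(p_{ij})$ that are bounded by $C^\ell$.

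If $2t+2<\kappa\log n$, no walk repeats an edge. Multiplying the estimators along walks then gives an unbiased estimator of each $U_i^*$ from one batch. Every term in the expansion of $R_{ij}^2$ or $(U_i^-)^2$ has at most six factors of the form $p_{ij}$, $1-p_{ij}$, or $U^*$. Using a different batch for each factor gives a statistic $T$ with $\mathbb E\,T=\Psi$.

The statistic $T$ has $n(d+1)$ summands, each bounded by $e^{C\ell t}$. A summand depends only on outcomes within distance $2t+2$ of its edge or vertex, so it is independent of all but $d^{Ct}$ of the others. Hence $\operatorname{var}(T)\le ne^{C_2\ell t}$.

Take $t=\lfloor c(\log n)/\ell\rfloor$. Choose $c$ small enough that, whenever $t\ge1$, we have $2t+2<\kappa\log n$, $e^{C_2\ell t}\le n^{1/2}$, and $e^{\gamma t}\le n^{1/4}$. Then $T$ has standard deviation at most $n^{3/4}\le ne^{-\gamma t}$. Reject $H_0$ when
$$T\ge\mathsf{thr}=(C_1+2)h^2ne^{-3\gamma t/4}.$$
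By Chebyshev's inequality and Lemma 2, the type I error is at most $\frac14$. The type II error is at most $\frac14$ if $\Psi\ge2\,\mathsf{thr}$, which holds when $\mathsf{sep}(P)^2\ge Ch^3e^{-\gamma t/2}/n$.

Thus $\varepsilon_{\mathsf c}^2\le Ch^3e^{-\gamma t/2}/n$. If $t=0$, the same bound follows from (1). Since $t\ge c(\log n)/\ell-1$ and $\ell\le C\sqrt h$, the theorem follows. ∎

### C. Proof of Lemma 2

**Part 1:** On $\mathbb R^E$, let $\Pi_A$ average over the $d$ edges that share an endpoint in $A$. Let $N_A=(d\Pi_A-I)/(d-1)$, which averages over the *other* $d-1$ such edges. Define $\Pi_B$ and $N_B$ likewise. All four matrices are symmetric and fix $\mathbf 1$. On $\mathbf 1^\perp$, Assumption 1 gives $\|\Pi_B\Pi_A\|\le\lambda$.

With $b=\frac{d-2}{d-1}\ge\frac12$, we have $N_A=b\Pi_A+(1-b)(2\Pi_A-I)$, and $2\Pi_A-I$ is orthogonal. Expanding the product shows that, on $\mathbf 1^\perp$,
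$$\|N_BN_A\|\le b^2\lambda+1-b^2\le1-\gamma.$$

Let $P$ be BTL with $\alpha\in[1,h]^n$. The weight $w(p_{ij})$ does not depend on the orientation of the edge. Let $\Omega$ be the diagonal matrix of these weights, and put $M=\Omega N_B\Omega N_A$. Then $\|M-N_BN_A\|\le3\vartheta$. So the product of the two largest singular values of $M$ is at most $(1+3\vartheta)(1-\gamma+3\vartheta)\le e^{6\vartheta-\gamma}$.

Let $\mathbf a\in\mathbb R^E$ assign to each edge the score of its endpoint in $B$. Put $f^+=M^t\Omega\mathbf a$ and $f^0=M^t\Omega\mathbf 1$. A linear map multiplies areas by at most the product of its two largest singular values. Therefore $f^+$ and $f^0$ span a parallelogram of area at most $4h|E|e^{(6\vartheta-\gamma)t}$. Since $\|f^0\|_2\ge\frac12e^{-4\vartheta t}\sqrt{|E|}$, some $\bar\alpha\in\mathbb R$ satisfies
$$\|f^+-\bar\alpha f^0\|_2\le8h\sqrt{|E|}\,e^{(10\vartheta-\gamma)t}.$$

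The odds telescope along a walk. Hence $z_i=\alpha_iU_i^+-\bar\alpha U_i^0$ is the average over the edges at $i$ of $f^+-\bar\alpha f^0$ if $i\in A$, and of $\Omega N_A(f^+-\bar\alpha f^0)$ if $i\in B$. It follows that $\sum_iz_i^2\le Ch^2ne^{(20\vartheta-2\gamma)t}$. We also have
$$R_{ij}=\frac{z_iU_j^0-z_jU_i^0}{\alpha_i+\alpha_j},\qquad U_i^-\le hU_i^0.$$
By (2), $\Psi_1\le Ch^2ne^{(24\vartheta-2\gamma)t}$ and $\Psi_2\le4h^2ne^{4\vartheta t}$. Part 1 follows because $\vartheta=\gamma/100$.

**Part 2:** Apply Lemma 1 with $\theta_i=\log(U_i^0/U_i^+)$. Then $|\delta_{ij}|$ is the absolute log-ratio of the two positive terms whose difference is $R_{ij}$. From $|\log(x/x')|\le|x-x'|/\min\{x,x'\}$ and (2),
$$|\delta_{ij}|\le8(1+h)e^{12\vartheta t}\,|R_{ij}|\,(U_i^-+U_j^-).$$
By Cauchy-Schwarz, $n^2\mathsf{sep}(P)^2\le Che^{12\vartheta t}\sqrt{\Psi_1\Psi_2}$. Finally, $2\sqrt{\Psi_1\Psi_2}\le\Psi$. ∎

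## V. Proofs of Lower Bounds

### A. Preliminaries

Under $P^{y,\omega}$, let $W_e\in\{0,\dots,2k\}$ count the wins of the endpoint of $e$ that lies in $B$. The vector $W$ is sufficient. Put $D_i=\sum_{e\ni i}W_e\in\{0,\dots,K\}$. The likelihood is
$$\frac{\beta(W)\,e^{\langle\omega,W\rangle+\langle y,D\rangle}}{L_\omega(y)},\qquad\beta(W)=\prod_e\binom{2k}{W_e},\quad L_\omega(y)=\prod_{uv\in E}\big(1+e^{y_u+y_v+\omega_{uv}}\big)^{2k}.$$
Consequently, for a positive measure $\mu$,
$$\text{the prior}\ \propto L_\omega\,\mu\quad\text{gives the data law}\ \propto\beta(W)\,e^{\langle\omega,W\rangle}\hat\mu(D).\tag{3}$$

The next two lemmata are proved in Section V-E.

**Lemma 3 (Trading Skill $\tau$ for Skill Zero).** *For any $a_1,\dots,a_K\in[-1,1]$, there is a signed measure $\eta_0$ on $[\log\tau,0]$ such that*
$$\hat\eta_0(0)=0,\qquad\hat\eta_0(j)=a_j\tau^j\quad(1\le j\le K),\qquad\int(1+3e^x)^K\,d|\eta_0|(x)\le\rho.$$

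**Lemma 4 (A Perturbation Far from BTL).** *There is $\omega^*\in(0,1]^E$ such that $\mathsf{dist}(P^{y,s\omega^*})^2\ge c\tau^2s^2/n$ for all $y\in\mathcal Y$ and $s\in(0,1]$.*

Call two vertices of $B$ *linked* if they have a common neighbor. The *clusters* of $X\subseteq B$ are its connected components under this relation, and $\mathrm{cl}(X)$ is their number. Let $N(X)\subseteq A$ be the set of neighbors of $X$, and let $\mathcal G_X$ be the subgraph formed by the edges that meet $X$. Different clusters give vertex-disjoint subgraphs.

In a graph of maximum degree $\Delta$, at most $(e\Delta)^j$ connected sets of size $j$ contain a given vertex [17, Lemma 2.1]. So $B$ has at most $n(ed^2)^j$ connected subsets of size $j$.

Let $r=\lfloor\frac\kappa3\log n\rfloor$, which is at least $4$ for $n\ge n_0$. A connected set is *small* if it has at most $r$ elements, and *large* otherwise. A set is *sparse* if all its clusters are small. By the girth assumption, $\mathcal G_Y$ is a forest when $Y$ is sparse.

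By a *route* we mean a directed simple path that starts in $B$ and has at least one edge. If a route $q$ has first edge $e$ and last vertex $i$, let $\phi_q\in\mathbb R^n$ be supported on coordinate $i$, with value $\omega_e$ if $i\in A$ and $-\omega_e$ if $i\in B$. For sparse $Y$, let $\phi_Y$ be the sum of $\phi_q$ over all routes in $\mathcal G_Y$. Then
$$\phi_Y(u)+\phi_Y(v)=\omega_{uv}\quad\text{for every edge }uv\text{ of }\mathcal G_Y.\tag{4}$$
Indeed, the routes with first edge $e$ end exactly once at each vertex of the subtree beyond $e$. Their total contribution to the left side is $\omega_e$ on $e$ and zero on every other edge.

### B. Proof of Theorem 3

Take $\omega=\omega^*$ and apply Lemma 3 with all $a_j=1$. Write $\eta_0=\eta_0^+-\eta_0^-$, and let $\delta_x$ denote a point mass. The positive measures
$$m_1=\delta_{\log\tau}+\eta_0^-,\qquad m_0=\delta_{-\infty}+\eta_0^+$$
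give the same integral to $(e^x)^j$ for $0\le j\le K$.

Set $y_u=0$ on $A$. Under prior $i\in\{0,1\}$, draw the coordinates $y_v$, $v\in B$, independently from laws proportional to $\prod_{u\sim v}(1+e^{x+\omega_{uv}})^{2k}\,dm_i(x)$. By (3), the two mixtures of the models $P^{y,\omega}$ have the same data law.

Under prior 1, all log-odds lie in $[\log\tau,1]$. By Lemma 4, every model in the mixture belongs to the alternative.

Under prior 0, each $v$ belongs to $Y=\{v:y_v>-\infty\}$ independently with probability at most $\rho$. So $Y$ is sparse except with probability $n(ed^2\rho)^{r+1}$, which is at most $1/n$ for small $\rho$. When $Y$ is sparse, (4) gives $P^{y,\omega}=P^{y+\phi_Y,0}$, which is a limit of BTL models. Rejection probabilities are continuous in $P$, so every test has risk at least $1-1/n$. ∎

### C. Proof of Proposition 1

**Smoothing:** Let
$$\Lambda=4(K+\log n),\qquad g(x)\propto\operatorname{sech}(\Lambda x),\qquad z=\frac1{2r},\qquad s=\|\omega\|_\infty,$$
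where $g$ is a probability density. We choose $c_6$ so that
$$s\le\frac1{2000\,d\Lambda r^4}.\tag{5}$$

Suppose a variable $x$ has density proportional to $gH$, where $\frac13e^{-K|x|}\le H(x)/H(0)\le3e^{K|x|}$. Since $K\le\Lambda/4$, this density is at most $C\Lambda e^{-3\Lambda|x|/4}$. Hence
$$\mathbb E\,e^{K|x|}\le C,\qquad\mathbb P(|x|>1)\le Cn^{-3}.\tag{6}$$

By symmetry, $1\le\hat g(j)<\infty$ for $0\le j\le K$. Apply Lemma 3 with $a_j=1/\hat g(j)$, and define the densities $\eta=\eta_0*g$ and $\nu=2|\eta_0|*g$. Then $\nu>0$, $|\eta|\le\nu/2$, and
$$\tau^j=\mathbb 1_{j=0}+\hat\eta(j)\quad(0\le j\le K),\qquad\int(1+e^x)^K\nu(x)\,dx\le C\rho.\tag{7}$$

**The alternative prior:** For $X\subseteq B$, let $\mu_X$ be the product measure with factors $g$ on $A$, $\nu$ on $X$, and $\delta_{\log\tau}$ on $B\setminus X$. Put
$$\mu^1=\sum_{U\subseteq B}z^{\mathrm{cl}(U)}\mu_U.$$
The penalty $z$ is paid once per cluster, regardless of its size. This feature will make the null prior positive.

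**Absorbing the perturbation:** For connected $Y$, set
$$\chi_Y=\begin{cases}e^{\langle\phi_Y,D\rangle},&Y\text{ small},\\ \exp\big(\sum_{e\in\mathcal G_Y}\omega_eW_e\big),&Y\text{ large}.\end{cases}$$
For general $Y$, let $\chi_Y$ be the product over its clusters. If $D_v=0$ for all $v\in B\setminus Y$, then $W$ is supported on $\mathcal G_Y$, and (4) gives $\chi_Y=e^{\langle\omega,W\rangle}$. A small connected set $Y$ has $d|Y|^2$ routes, so (5) implies $\chi_Y\le e^{|Y|}$ for all $Y$ and $W$.

In $\hat\mu^1(D)$, substitute $\tau^{D_v}=\hat\eta(D_v)+\mathbb 1_{D_v=0}$ for each $v\in B\setminus U$ and expand. Let $Y$ consist of $U$ and the vertices that take the factor $\hat\eta$. In each term, the indicators allow us to replace $e^{\langle\omega,W\rangle}$ by $\chi_Y$. Now substitute back $\mathbb 1_{D_v=0}=\tau^{D_v}-\hat\eta(D_v)$ for $v\in B\setminus Y$ and expand again. The result is
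$$e^{\langle\omega,W\rangle}\hat\mu^1(D)=\sum_{X\subseteq B}\Xi_X\prod_{u\in A}\hat g(D_u)\prod_{v\in B\setminus X}\tau^{D_v},\tag{8}$$
where
$$\Xi_X=\sum_{U\subseteq Y\subseteq X}(-1)^{|X\setminus Y|}z^{\mathrm{cl}(U)}\chi_Y\prod_{v\in U}\hat\nu(D_v)\prod_{v\in X\setminus U}\hat\eta(D_v).$$
The quantity $\Xi_X$ factorizes over the clusters of $X$. It has $3^{|X|}$ terms, so
$$|\Xi_X|\le9^{|X|}\prod_{v\in X}\hat\nu(D_v).\tag{9}$$

Suppose $X$ is small and connected. On $\mathbb R^{X\cup N(X)}$, write $\mathcal T_\phi f=f(\cdot-\phi)$ and define
$$\psi_U=g^{\otimes N(X)}\otimes\nu^{\otimes U}\otimes\eta^{\otimes(X\setminus U)},\qquad f_X=\sum_{U\subseteq Y\subseteq X}(-1)^{|X\setminus Y|}z^{\mathrm{cl}(U)}\,\mathcal T_{\phi_Y}\psi_U.$$
Translation by $\phi$ multiplies the transform by $e^{\langle\phi,D\rangle}$. Therefore $\hat f_X(D)=\Xi_X\prod_{u\in N(X)}\hat g(D_u)$. The central step, proved in Section V-E, is that this signed sum is positive.

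**Lemma 5 (Positivity).** *Under (5), every small connected $X$ satisfies $f_X=zR_X\psi_X$ for a function $R_X$ with values in $[\frac12,\frac32]$.*

**The null prior:** For $X\subseteq B$, let $\Gamma_X(y)$ be the product of $zR_{X'}(y)$ over the small clusters $X'$ of $X$ and of $9^{|X'|}$ over the large ones. Define the positive measures
$$\mu^0=\sum_{X\text{ sparse}}\Gamma_X\mu_X,\qquad\mu^{\mathrm{err}}=\sum_{X\text{ not sparse}}\Gamma_X\mu_X.$$
By (8), (9), and Lemma 5, $|e^{\langle\omega,W\rangle}\hat\mu^1(D)-\hat\mu^0(D)|\le\hat\mu^{\mathrm{err}}(D)$ for every $W$. Also, $\sum_W\beta(W)\hat\mu(D)=\int L_0\,d\mu$. By (3), the priors proportional to $L_0\mu^0$ and $L_\omega\mu^1$ give data laws at total variation distance at most
$$\int L_0\,d\mu^{\mathrm{err}}\Big/\int L_0\,d\mu^0.\tag{10}$$

**Bounding the error:** Write $X=X_0\cup X_1$, where $X_0$ is the union of the small clusters and $X_1$ is the union of the large ones. We claim that
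$$\int L_0\Gamma_{X_0}\,d\mu_X\le(C\rho)^{|X_1|}\int L_0\Gamma_{X_0}\,d\mu_{X_0},\tag{11}$$
with $C$ independent of $\rho$.

To see this, add the vertices of $X_1$ to $X_0$ one at a time. Let $X'$ be the current set and $v$ the next vertex. Moving coordinate $v$ from $\log\tau$ to $y_v$ multiplies $L_0$ by at most $(1+e^{y_v})^K\prod_{u\sim v}e^{K|y_u|}$. By (7), the first factor has $\nu$-integral at most $C\rho$.

The function $\Gamma_{X_0}$ does not involve the coordinates $y_u$ with $u\sim v$. Under the law proportional to $L_0\Gamma_{X_0}\mu_{X'}$, these $d$ coordinates are therefore independent given the others. Each satisfies (6), because $|\partial_u\log L_0|\le K$. This proves (11).

Summing (11) over $X_0$ and over nonempty collections of large connected sets bounds (10) by
$$\exp\Big(n\sum_{j>r}(9Ced^2\rho)^j\Big)-1.$$
Fix $\rho$ so that $9Ced^2\rho\le\min\{\frac12,e^{-9/\kappa}\}$. The exponent is then at most $2n^{-2}$, so (10) is at most $1/n$.

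**Restricting to $\mathcal Y$:** Represent each $\nu$-coordinate as the sum of a point of $[\log\tau,0]$ and a noise variable with base density $g$. The coordinates in $A$ are noise variables too. Under either prior, condition on the index set ($U$ or $X$) and on all variables except one noise variable. That variable satisfies the hypothesis of (6), by Lemma 5 and the bound $|\partial_i\log L_\omega|\le K$.

By a union bound, each prior gives mass at most $Cn^{-2}$ to the complement of $\mathcal Y$. Conditioning both priors on $\mathcal Y$ gives $\mathsf Q_0$ and $\mathsf Q_1$, with total variation distance at most $2/n$ for $n\ge n_0$. ∎

### D. Proof of Theorem 2

The following lemma is proved in the Appendix.

**Lemma 6 (Principal Ratio of the Alternatives).** *Suppose $k\le n$, $y\in\mathcal Y$, and $\|\omega\|_\infty\le c/(k^2\log n)$ for a sufficiently small $c$. Then $P^{y,\omega}\in\mathcal P_h$ for every $h\ge3e^2/\tau$. Its stationary distribution satisfies $\pi_u\ge\|\pi\|_\infty/(3e^2)$ for all $u\in A$.*

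Choose $c_4$ so that $k\le c_4\sqrt h$ implies $h\ge3e^2/\tau$. Take $\omega=s\omega^*$ with $s=c/(k^2\log^5n)$, where $c$ is small enough for Proposition 1 and Lemma 6.

For $y\in\mathcal Y$, both $P^{y,0}$ and $P^{y,\omega}$ lie in $\mathcal P_h$. Every edge has an endpoint in $A$, and
$$(\pi_i+\pi_j)p_{ij}-\pi_j=(\pi_i+\pi_j)\Big(p_{ij}-\frac{\pi_j}{\pi_i+\pi_j}\Big).$$
Hence $\mathsf{sep}(P^{y,\omega})\ge\mathsf{dist}(P^{y,\omega})/(3e^2)$. By Lemma 4, the squares of both quantities are at least $c\tau^2s^2/n\ge c_5/(nk^8\log^{10}n)$. Proposition 1 now shows that every test has risk at least $1-2/n$. ∎

### E. Proofs of Lemmata

*1) Proof of Lemma 3:* By the Hahn-Banach and Riesz representation theorems, it suffices to prove the following. If a real polynomial $Q(b)=\sum_{j=0}^KQ_jb^j$ satisfies $|Q(b)|\le(1+3b)^K$ on $[\tau,1]$, then $\sum_{j\ge1}|Q_j|\tau^j\le\rho$.

Put $x=4b/(1+3b)$. Then
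$$\tilde Q(x)=\frac{Q(b)}{(1+3b)^K}=\sum_jQ_j\Big(\frac x4\Big)^j\Big(1-\frac{3x}4\Big)^{K-j}$$
is a polynomial of degree at most $K$, bounded by one on $[4\tau,1]$.

Let $\|\cdot\|$ be the supremum norm on $[0,1]$. Markov's inequality [18, Ch. 4] states that $\|F'\|\le2K^2\|F\|$ for polynomials $F$ of degree at most $K$. Thus $\|\tilde Q\|\le1+8K^2\tau\|\tilde Q\|$, which gives $\|\tilde Q\|\le2$. Iterating Markov's inequality and expanding at zero gives $|\tilde Q(x)|\le2e^{2K^2|x|}$ for complex $x$.

On the circle $|b|=1/(16K^2)$, it follows that $|Q(b)|\le2e^{8/13+3/16}\le5$. By Cauchy's estimate, $|Q_j|\le5(16K^2)^j$. Hence $\sum_{j\ge1}|Q_j|\tau^j\le160K^2\tau=\rho$. ∎

*2) Proof of Lemma 4:* Consider the grid $\{1/m,2/m,\dots,1\}^E$. For $\theta\in\mathbb R^n$, round $(\theta_u+\theta_v)_{uv\in E}$ to the nearest grid point. The result is constant on each region of an arrangement of at most $m|E|$ hyperplanes. There are at most $\sum_{i\le n}\binom{m|E|}i\le(edm/2)^n$ regions.

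At most $(edm/2)^n\,2^{|E|}m^{|E|/10}$ grid points differ from one of these rounded vectors in fewer than $|E|/10$ coordinates. Since $n\le2|E|/3$, this number is less than $m^{|E|}$ for a large constant $m$. Let $\omega^*$ be any remaining grid point. Then, for generic $\theta$ and by continuity for all $\theta$,
$$|\omega^*_{uv}-\theta_u-\theta_v|\ge\frac1{2m}\quad\text{on at least }|E|/10\text{ edges}.$$

Given a BTL model $P^{y',0}$, take $\theta=(y'-y)/s$. On those edges, the log-odds of $P^{y,s\omega^*}$ and $P^{y',0}$ differ by at least $s/(2m)$. The former lie in $[\log\tau-3,3]$, and $\sigma'\ge c\tau$ on $[\log\tau-4,4]$. So the probabilities differ by at least $c\tau s$ on each such edge. ∎

*3) Proof of Lemma 5:* The tree $\mathcal G_X$ has at most $dr^2$ routes. For a set $F$ of routes, let $V(F)$ be the set of vertices of $B$ that they visit, and put $\Delta_F=\prod_{q\in F}(\mathcal T_{\phi_q}-I)$.

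For $Y\subseteq X$, a route lies in $\mathcal G_Y$ exactly when all its vertices in $B$ belong to $Y$. So $\mathcal T_{\phi_Y}=\sum_{F:V(F)\subseteq Y}\Delta_F$. Performing the alternating sum over $Y$ gives
$$f_X=\sum_F\ \sum_{U:\,U\cup V(F)=X}z^{\mathrm{cl}(U)}\Delta_F\psi_U.\tag{12}$$
The term $F=\emptyset$ equals $z\psi_X$. We bound the contribution of a set $F$ with $|F|=j\ge1$.

**Bounding the differences:** We have $|\cosh(a+ib)|\ge\cosh(a)|\cos b|$, and $\cos b\ge e^{-|b|}$ for $|b|\le\frac12$. So $|g(x+\zeta)|\le e^{2\Lambda|\zeta|}g(x)$ for real $x$ and complex $|\zeta|\le1/(2\Lambda)$. Consequently, for complex vectors $\zeta$ with $\|\zeta\|_1\le1/(2\Lambda)$,
$$|\psi_U(y+\zeta)|\le e\,2^{-|X\setminus U|}\psi_X(y).$$
Apply Cauchy's estimate in $j$ coordinate directions, with repetitions allowed and radius $1/(2\Lambda j)$ in each. Every partial derivative of $\psi_U$ of order $j$ is then at most $e(2\Lambda j)^j2^{-|X\setminus U|}\psi_X$ in absolute value.

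Up to sign, $\Delta_F\psi_U$ is the integral of one such derivative over a box with $j$ sides of length at most $s$. Since $js\le dr^2s\le1/(2\Lambda)$, the function $\psi_X$ changes by a factor of at most $e$ from its value at $y$. Therefore
$$|\Delta_F\psi_U|\le e^2(2\Lambda sj)^j\,2^{-|X\setminus U|}\,\psi_X.\tag{13}$$

**Summing over $U$:** We claim that
$$\sum_{U:\,U\cup V(F)=X}z^{\mathrm{cl}(U)}2^{-|X\setminus U|}\le z(4r)^{2j}.\tag{14}$$

Root the tree and split each route into at most two descending paths. Process these paths in order of increasing depth of their top vertex. The part of each path not covered by earlier ones is a terminal segment. Thus the vertices visited by $F$ can be partitioned into $J$ vertex-disjoint paths, with $1\le J\le2j$.

List in order the vertices of $B$ on the $i$th path. Let $a_i$ be the number of maximal runs of members of $U$ in this list. Let $\mathcal H$ be the forest formed by the $J$ paths. Distinct runs lie in distinct components of $\mathcal H\cap\mathcal G_U$, and $\mathcal H\cup\mathcal G_U$ has at least one component.

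The number of components of a forest is its number of vertices minus its number of edges. Inclusion-exclusion therefore gives
$$J+\mathrm{cl}(U)\ge\sum_{i=1}^Ja_i+1.$$
The set $U$ contains $X\setminus V(F)$, so it is determined by its intersections with the $J$ lists. The left side of (14) is thus at most $z^{1-J}$ times a product of $J$ sums. Each sum runs over the subsets of one list, with weight $z$ per run and $\frac12$ per omitted element.

In one such sum, the empty subset contributes at most $1$. A subset with $a\ge1$ runs is determined by the following data:

- The lengths of the two outer gaps, whose weights sum to at most $2$ each.
- The lengths of the $a-1$ inner gaps, whose weights sum to at most $1$ each.
- The lengths of the first $a-1$ runs, with at most $r$ choices each.

Hence the sum is at most $1+\sum_{a\ge1}4r^{a-1}z^a=1+4/r\le2$. The left side of (14) is at most $z^{1-J}2^J=z(4r)^J$, which proves the claim.

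**Combining the bounds:** There are at most $(edr^2/j)^j$ sets $F$ of size $j$. From (12), (13), (14), and (5),
$$\Big|\frac{f_X}{z\psi_X}-1\Big|\le e^2\sum_{j\ge1}\big(32e\,d\Lambda r^4s\big)^j\le e^2\sum_{j\ge1}20^{-j}<\frac12.$$
This completes the proof. ∎

## VI. Conclusion

For fixed $k\le c\sqrt h$, the testing rate $1/(nk)$ of [3] is optimal up to logarithms on bipartite expanders of logarithmic girth, although these graphs have only $O(n)$ edges. For $k\ge C\sqrt h$, it can be improved by a power of $n$.

We have not optimized the powers of $k$ and $\log n$ in Theorem 2, and we do not know whether any logarithm is needed when $h$ is constant. The exact exponent above the transition is also undetermined. Finally, our lower bound uses bipartiteness and girth, and it does not address the regime of polylogarithmic degree and constant $h$ treated in [3, Theorem 2].

## Appendix: Proof of Lemma 6

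Let $S^0,\pi^0$ belong to $P^{y,0}$, and let $S,\pi$ belong to $P^{y,\omega}$. Put $s=\|\omega\|_\infty\le1$. The scores of $P^{y,0}$ lie in $[\tau/e,e]$, so $\pi^0$ has principal ratio at most $h_0=e^2/\tau$.

The chain $S^0$ is lazy and reversible, and $\pi_i^0S^0_{ij}\ge\min_l\pi_l^0/(4(d+1))$ on $\mathcal E$. The Laplacian of $\mathcal G$ has spectral gap at least $d(1-\lambda)$. Comparing Dirichlet forms and variances shows that $S^0$ has spectral gap at least $(1-\lambda)/(6h_0)$.

Thus every vector $\varphi$ of $\pi^0$-mean zero satisfies
$$\|(S^0)^t\varphi\|_\infty\le\min\big\{1,\sqrt{nh_0}\,e^{-(1-\lambda)t/(6h_0)}\big\}\,\|\varphi\|_\infty.$$
Summing over $t\ge0$ gives at most $Ch_0\log(nh_0)\|\varphi\|_\infty$.

Let $f_i=\pi_i/\pi_i^0$. Stationarity of $\pi$ and reversibility of $S^0$ give $(I-S^0)f=\varphi$, where
$$\varphi_j=\frac1{\pi_j^0}\sum_{i\ne j}\Big(\pi_i(S-S^0)_{ij}-\pi_j(S-S^0)_{ji}\Big).$$
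For $i\ne j$ we have $|S_{ij}-S^0_{ij}|\le2sS^0_{ij}$, so $\|\varphi\|_\infty\le2s\|f\|_\infty$. Both $f-\mathbf 1$ and $\varphi$ have $\pi^0$-mean zero, so $f-\mathbf 1=\sum_{t\ge0}(S^0)^t\varphi$. Using $h_0\le Ck^2$, $k\le n$, and the hypothesis on $s$,
$$\|f-\mathbf 1\|_\infty\le Csh_0\log(nh_0)\|f\|_\infty\le\tfrac13\|f\|_\infty.$$
Hence $\frac12\le f_i\le\frac32$ for all $i$, and the principal ratio of $\pi$ is at most $3h_0$. The scores on $A$ are at least $1/e$, which gives $\pi_u\ge\|\pi\|_\infty/(3e^2)$. Finally, all odds lie in $[\tau e^{-3},e^3/\tau]$, and $e^3/\tau\le3h_0$. ∎
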